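# Sharp Constants for Uniform Approximation of Sobolev Classes on High-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the manifold hypothesis, the cost of approximating a smooth function should be governed by intrinsic geometry. Tan, Mukherjee, Tang and Schönlieb proved that, on a compact $d$-dimensional manifold, classes of pseudo-dimension $n$ cannot approximate the unit ball of $W^{k,p}$ with error below $Cn^{-k/d}$. For $k\ge2$ their constant is not explicit. We determine how large it can be in the uniform norm. For every even $k$, and $d/p$ bounded away from the critical value $k$, we find the optimal constant up to a factor tending to one as $d\to\infty$. For odd $k$ we find it up to a factor of two. For example, for functions with bounded Hessian the optimal error is $(1+o(1))\frac{\sqrt d}{4\pi e}(\operatorname{vol}(M)/n)^{2/d}$. The same constants govern metric entropy. Test functions supported on a packing of equal balls underestimate the required complexity by a factor exponential in $d$. We remove this loss by letting the balls overlap.

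## 1 Introduction

High-dimensional data are often modelled as lying on a manifold of much smaller dimension. Approximation rates then depend on the intrinsic dimension $d$ rather than the ambient one. The intrinsic dimension may still be large, however, and then a rate alone says little. An unknown factor of two in an error bound $Cn^{-k/d}$ is an unknown factor of $2^{d/k}$ in the complexity $n$.

This work studies the constant $C$ for the nonlinear width of a Sobolev ball. Tan et al. (2024) bound this width from below by placing bumps on disjoint geodesic balls, and observe that the gaps between the balls weaken the estimate. Theorem 1 replaces their packing by a system of overlapping balls. Theorem 2 shows that, for even smoothness, the resulting constant is asymptotically optimal. It depends on the manifold only through its dimension and volume.

### 1.1 Related Works

**Orders of approximation.** The entropy rate $n^{-k/d}$ goes back to Kolmogorov and Tikhomirov (1959) and Birman and Solomyak (1967). Maiorov and Ratsaby (1999) established it for pseudo-dimension on the cube, and Tan et al. (2024) extended the lower bound to manifolds. Geller and Pesenson (2014) treat Kolmogorov and linear widths on manifolds. These results do not identify the optimal constants.

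**Dependence on dimension.** Sharp asymptotic constants are known for linear approximation of Hilbertian Sobolev classes on the torus (Kühn et al., 2014; Cobos et al., 2016). Closer to our setting, Krieg (2019) considers uniform recovery from point values of functions on the cube with bounded partial derivatives. For even smoothness, he determines the complexity up to factors exponential in $d$. Our norm and our measure of complexity are different, and for even smoothness our remaining factor is $e^{o(d)}$.

**Shattering and entropy.** Shattering with a margin gives lower bounds on the nonlinear width, but for general classes these can be far from sharp (Malykhin, 2009). Aiyer et al. (2026) compare shattering with empirical entropy at the optimal scale. For Sobolev balls, one must still find the best sets to shatter, which is the main task here.

**Tools.** Ball systems of small multiplicity are called multiple packings, and their random construction is standard in list decoding (Blachman and Few, 1963; Zhang and Vatedka, 2023). We combine them with log-sum-exp smoothing (Nesterov, 2005). Our upper bound uses a covering estimate in the form associated with Carl and Pajor (1988), and a chaining argument as in Carl et al. (1999).

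## 2 Background

Fix an integer $k\ge1$ and a number $\gamma\in(0,1]$. Write

$$
m=\lfloor k/2\rfloor,\qquad \ell=\lceil k/2\rceil,\qquad \tau=d/p,
$$

and assume throughout that $\tau\le k-\gamma$. The value $p=\infty$ is allowed. Let $\omega_d$ be the volume of the Euclidean unit ball, and set $0!!=1$.

The symbols $o$ and $O$ refer to $d\to\infty$, uniformly in the manifold and in $p$ and $n$. We always take $d$ large, and in particular $d\ge2k+2$. Since $1/p\le k/d$, a factor polynomial in $d$ becomes $1+o(1)$ when raised to the power $k/d$ or $1/p$.

### 2.1 Pseudo-Dimension and Entropy

**Definition 1.** The *pseudo-dimension* of a class $\mathcal H$ of real functions is the largest $N$ for which there are points $x_1,\dots,x_N$ and thresholds $y_1,\dots,y_N$ such that $(\operatorname{sign}(h(x_i)-y_i))_i$ takes all $2^N$ values as $h$ ranges over $\mathcal H$.

**Definition 2.** The *nonlinear width* of a class $F$ in the uniform norm is

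$$
\rho_n(F)=\inf_{\mathcal H}\ \sup_{f\in F}\ \inf_{h\in\mathcal H}\|f-h\|_{L^\infty},
$$

where $\mathcal H$ ranges over classes of measurable functions of pseudo-dimension at most $n$. The *entropy number* $e_n(F)$ is the same infimum over classes with at most $2^n$ elements.

A class with at most $2^n$ elements has pseudo-dimension at most $n$, so $\rho_n\le e_n$. For lower bounds we use the following standard fact.

**Lemma 1.** Let $x_1,\dots,x_{n+1}$ be points of a Riemannian manifold, and let $\varepsilon>0$. Suppose that for every $\sigma\in\{\pm1\}^{n+1}$ there is a continuous $f_\sigma\in F$ with $f_\sigma(x_i)=\sigma_i\varepsilon$ for all $i$. Then $\rho_n(F)\ge\varepsilon$.

*Proof.* Suppose $h_\sigma\in\mathcal H$ satisfy $\|f_\sigma-h_\sigma\|_{L^\infty}\le\varepsilon'<\varepsilon$. These finitely many inequalities hold pointwise outside one null set. Choose $x_i'$ outside that set and close enough to $x_i$ that $\sigma_if_\sigma(x_i')>\varepsilon'$ for all $\sigma$. Then $\operatorname{sign}h_\sigma(x_i')=\sigma_i$, so $\mathcal H$ has pseudo-dimension greater than $n$. ∎

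### 2.2 Riemannian Geometry

Let $M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d$ and volume $V$. We write $\nabla^j$ for covariant derivatives and $\partial^j$ for Euclidean derivative tensors. All tensors carry the Hilbert–Schmidt norm.

Call a chart *good* if its image is bounded and its differential distorts lengths by a factor of at most $1+1/d$. Normal coordinates on a small enough ball are good. A good chart distorts volume by a factor of at most $e$, and norms of $j$-tensors by at most $(1+1/d)^j$. In any chart,

$$
\nabla^ju=\partial^ju+\sum_{i<j}a_{ji}\,\partial^iu \tag{1}
$$

with smooth coefficients $a_{ji}$. When several charts are used, we translate their images to be disjoint in $\mathbb R^d$.

### 2.3 Sobolev Functions on Manifolds

We use the class considered by Tan et al. (2024):

$$
W^{k,p}(1)=\{u\in W^{k,p}(M):\|\nabla^ju\|_p\le1\ \text{ for }0\le j\le k\},
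$$

where $W^{k,p}(M)$ is the completion of the smooth functions. Since $kp>d$, its elements are continuous, and the smooth elements of $W^{k,p}(1)$ are uniformly dense in it.

One tensor controls both of our bounds. There are $P=(2\ell-1)!!$ partitions of $\{1,\dots,k\}$ into $m$ pairs and $k-2m$ singletons. For such a partition $\pi$ and $\xi\in\mathbb R^d$, let $T_\pi(\xi)$ be the tensor product of the identity matrix on each pair and $\xi$ on the singleton, if there is one. Set

$$
I(\xi)=\sum_\pi T_\pi(\xi).
$$

For even $k$ this does not depend on $\xi$, and we write $I$.

We have $\langle T_\pi(\xi),T_{\pi'}(\xi)\rangle=d^c|\xi|^{2(k-2m)}$, where $c$ counts the cycles formed by the pairs of $\pi$ and $\pi'$. Here $c=m$ if $\pi=\pi'$, and $c\le m-1$ otherwise. Hence

$$
|I(\xi)|=J|\xi|^{k-2m},\qquad J=(1+o(1))\sqrt{Pd^m}. \tag{2}
$$

**Lemma 2.** Let $G(z)=|z|^{k-d}/(d\omega_d)$ for even $k$, and $G(z)=z|z|^{k-d-1}/(d\omega_d)$ for odd $k$. There is a linear map $L$ on $k$-tensors, with values in $\mathbb R$ or $\mathbb R^d$ respectively, such that

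$$
v=G*L(\partial^kv)\quad\text{for all }v\in C_c^\infty(\mathbb R^d),
\qquad
\|L\|=\frac{1+o(1)}{(2\ell-2)!!\,J}.
$$

For odd $k$, the convolution uses the inner product.

*Proof.* The fundamental solution of $(-\Delta)^\ell$ is

$$
\frac{|z|^{2\ell-d}}{d\omega_d\,(2\ell-2)!!\prod_{i=1}^{\ell}(d-2i)}.
$$

Integrating by parts once when $k$ is odd gives

$$
v=\pm\frac{G*w}{(2\ell-2)!!\prod_{i=1}^m(d-2i)},
$$

where $w=\Delta^mv$ for even $k$ and $w=\partial\Delta^mv$ for odd $k$. The contraction $\langle\partial^kv,I(\xi)\rangle$ equals $Pw$ or $P\,\xi\cdot w$, respectively. Thus $w$ is obtained from $\partial^kv$ by a linear map of norm $J/P=(1+o(1))d^m/J$. ∎

## 3 Main Result

We first state the lower bound and the matching upper bound. We then sketch and prove the lower bound, leaving supporting results to the appendices. Define

$$
\Lambda=
\frac{d^{\ell/2}\,V^{k/d-1/p}}
{(2\pi e)^{k/2}\,(k-d/p)\,(2\ell-2)!!\,\sqrt{(2\ell-1)!!}},
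\qquad
\theta=\begin{cases}1,&k\text{ even},\\ 1/2,&k\text{ odd}.\end{cases}
$$

**Theorem 1.** For every $\delta\in(0,1)$ there is $d_0=d_0(k,\gamma,\delta)$ with the following property. If $M$ has dimension $d\ge d_0$ and $d/p\le k-\gamma$, then for all sufficiently large $n$,

$$
\rho_n(W^{k,p}(1))\ge(1-\delta)\,\theta\,\Lambda\,n^{-k/d}.
$$

**Theorem 2.** With the same quantifiers,

$$
\rho_n(W^{k,p}(1))\le e_n(W^{k,p}(1))\le(1+\delta)\,\Lambda\,n^{-k/d}.
$$

Theorem 2 is proved in Appendix C. As in Tan et al. (2024), the threshold for $n$ may depend on $M$. The threshold for $d$ does not.

For even $k$ and small $\varepsilon$, the least pseudo-dimension needed for uniform error $\varepsilon$ is therefore $e^{o(d)}(\Lambda/\varepsilon)^{d/k}$. So is the least number of bits. For $W^{2,\infty}(1)$, both equal

$$
e^{o(d)}\,V\left(\frac{\sqrt d}{4\pi e\,\varepsilon}\right)^{d/2}.
$$

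Since $\omega_d^{-1/d}=(1+o(1))\sqrt{d/(2\pi e)}$, we can also write

$$
\Lambda n^{-k/d}
=(1+o(1))\frac{V^{-1/p}}{(k-\tau)(2\ell-2)!!\,J}
\left(\frac{V}{\omega_dn}\right)^{k/d}. \tag{3}
$$

The relevant radius is thus that of a ball of volume $V/n$. There are two difficulties in using it. First, $n$ balls of nearly this radius cannot be disjoint in high dimension. Second, adding overlapping bumps multiplies their derivative bounds by the number of overlaps. We handle the first with a multiple packing, and the second by replacing the sum with a smooth maximum.

### 3.1 Proof Sketch

**Step 1.** We choose a nearly extremal radial profile, and a dense set of centres with at most $d^2$ points in any unit ball.

**Step 2.** We smooth half the squared distance to an arbitrary subset of the centres. The Hessian of the result is the identity, of norm $\sqrt d$, plus an error of norm $O(\log^2d)$.

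**Step 3.** We apply the profile to the smoothed distances from the positive and negative centres, and subtract. For even $k$, the two leading derivative tensors are multiples of $I$ with the same sign. Their difference is therefore no larger than the larger one.

**Step 4.** We transfer the construction to $M$ and apply Lemma 1.

### 3.2 Proof of Theorem 1

Fix $\eta\in(0,1/4)$ so small that

$$
(1-2\eta)^k-(2\eta)^\gamma\ge1-\delta/2.
$$

Implicit constants in this proof may depend on $\eta$.

**Step 1. Choosing the profile and the centres.** Take a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[\eta,1-\eta]$ and equals one on $[2\eta,1-2\eta]$. Put $\psi(t)=\zeta(t)t^{-\tau}$. Define $g=0$ on $(-\infty,0]$, and

$$
g(t^2/2)=\psi(t)\,t^{2m-k}\quad(t>0),
\qquad
\phi(s)=\frac1{(\ell-1)!}\int_s^\infty(y-s)^{\ell-1}g(y)\,dy.
$$

Then $\phi^{(\ell)}=(-1)^\ell g$, and $\phi$ vanishes on $[s_0,\infty)$, where $s_0=(1-\eta)^2/2$. Each derivative of $\phi$ is bounded on $[-1,\infty)$, uniformly in $\tau$. Substituting $y=t^2/2$ gives

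$$
\phi(0)=\frac1{(2\ell-2)!!}\int_0^1\zeta(t)\,t^{k-\tau-1}\,dt
\ge\frac{1-\delta/2}{(2\ell-2)!!\,(k-\tau)}. \tag{4}
$$

Call a finite set $A\subset\mathbb R^d$ *admissible* if its points are more than distance one apart and every closed unit ball contains at most $d^2$ of them. By Lemma 3 in Appendix A, every compact set of volume at least $22\omega_dN$ contains an admissible set of $N$ points.

**Step 2. Smoothing the distance function.** Fix $s_1\in(s_0,1/2)$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,s_1]$ and zero on $[1/2,\infty)$. Put $\beta=\log^2d$ and $s_a(x)=|x-a|^2/2$. For a subset $B$ of an admissible set, define

$$
S_B(x)=-\frac1\beta\log\sum_{a\in B}\chi(s_a(x))\,e^{-\beta s_a(x)}\in(-\infty,\infty].
$$

With $\phi(\infty)=0$, the function $\phi(S_B)$ is smooth. It vanishes on the open set $\{S_B>s_0\}$. The following claim is proved in Appendix B.

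**Claim 1.** Suppose $S_B(x)\le s_0$, and let $t=\operatorname{dist}(x,B)$. Then $t<1$ and, uniformly in $B$ and $x$,

$$
S_B=t^2/2+o(1),\qquad |\partial S_B|\le t+o(1),
$$

$$
|\partial^2S_B-\mathrm{Id}|=O(\beta),\qquad
|\partial^jS_B|=O(\beta^{j-1})\quad(3\le j\le k).
$$

**Step 3. Bounding the derivatives.** At a point where $S_B\le s_0$, Faà di Bruno's formula gives

$$
\partial^k\phi(S_B)=\sum_\pi\phi^{(|\pi|)}(S_B)\bigotimes_{b\in\pi}\partial^{|b|}S_B,
$$

where $\pi$ ranges over all partitions of $\{1,\dots,k\}$. By Claim 1, a block of size two contributes norm $O(\sqrt d)$. Any other block $b$ contributes $O(\beta^{|b|-1})$.

The partitions with fewer than $m$ pairs therefore contribute $O(d^{(m-1)/2}\beta^k)=o(J)$. The remaining partitions are exactly those defining $I$, and each has $\ell$ blocks. Replacing $\partial^2S_B$ by the identity in these terms costs another $o(J)$. Thus

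$$
\partial^k\phi(S_B)=(-1)^\ell g(S_B)\,I(\partial S_B)+o(J). \tag{5}
$$

By (2) and Claim 1, this has norm at most $J(\psi(t)+o(1))$. For even $k$ it equals $(-1)^\ell\psi(t)I+o(J)$.

Now let $A$ be admissible and $\sigma\in\{\pm1\}^A$. Put $A_\pm=\{a:\sigma_a=\pm1\}$ and

$$
u_\sigma=\phi(S_{A_+})-\phi(S_{A_-}).
$$

At a centre $a$, only the summand belonging to $a$ is nonzero. Hence

$$
u_\sigma(a)=\sigma_a\phi(0). \tag{6}
$$

Write $t(x)=\operatorname{dist}(x,A)$. The function $u_\sigma$ and its derivatives vanish where $t(x)\ge1$. Elsewhere, both numbers $\psi(\operatorname{dist}(x,A_\pm))$ lie between zero and $\max(t(x),\eta)^{-\tau}$, and this upper bound is at least one.

For even $k$, the leading terms from (5) are nonnegative multiples of the same tensor $(-1)^\ell I$. We can therefore apply $|y-y'|\le\max(y,y')$ to their coefficients. For odd $k$, we use the triangle inequality. In both cases,

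$$
|\partial^ku_\sigma(x)|
\le(1+o(1))\,\theta^{-1}J\,\max(t(x),\eta)^{-\tau}\,\mathbf 1_{\{t(x)<1\}}.
$$

For finite $p$ we have $\tau p=d$, and

$$
\int_{|x|<1}\max(|x|,\eta)^{-d}\,dx=\omega_d\bigl(1+d\log(1/\eta)\bigr).
$$

Summing over the centres gives

$$
\|\partial^ku_\sigma\|_p\le(1+o(1))\,\theta^{-1}J\,(|A|\omega_d)^{1/p}. \tag{7}
$$

For $p=\infty$, this follows directly from the pointwise bound. Faà di Bruno's formula also gives $\|\partial^ju_\sigma\|_\infty\le d^{O(1)}$ for $j<k$, independently of $A$ and $\sigma$.

**Step 4. Transferring to the manifold.** Cover $M$, up to a null set, by finitely many good charts with disjoint domains. The union of their images has volume at least $V/e$, so it contains a compact set $Q$ of volume at least $V/3$. Set

$$
r=\left(\frac{V}{66\,\omega_d(n+1)}\right)^{1/d}.
$$

By Lemma 3, the set $r^{-1}Q$ contains an admissible set $A$ of $n+1$ points.

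For large $n$, the functions $r^ku_\sigma(x/r)$ are supported in a fixed compact subset of the chart images. They therefore define smooth functions $f_\sigma$ on $M$. Their derivatives of order less than $k$ tend to zero as $n\to\infty$, uniformly in $x$ and $\sigma$. By (1) and (7), for large $n$,

$$
\max_{j\le k}\|\nabla^jf_\sigma\|_p\le(1+o(1))\,\theta^{-1}JV^{1/p}.
$$

Dividing by the right-hand side puts every $f_\sigma$ in $W^{k,p}(1)$. Lemma 1 and (6) now give

$$
\rho_n(W^{k,p}(1))\ge(1-o(1))\frac{\theta\,r^k\phi(0)}{JV^{1/p}}.
$$

By (3) and (4), this is at least $(1-o(1))(1-\delta/2)\,\theta\Lambda n^{-k/d}$. Taking $d$ large completes the proof. ∎

### 3.3 Relationship with Existing Bounds

The explicit constant of Tan et al. (2024) for $k=1$ carries a factor $2^{-2d+d/p}$. Their constant for $k\ge2$ depends on the metric in an unspecified way. Theorems 1 and 2 show that, in the uniform norm, the best constant has order $d^{\lceil k/2\rceil/2}V^{k/d-1/p}$.

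For $k\ge2$, optimizing the bumps or the packing in their argument would not yield Theorem 1. Let $\Theta_d$ denote the optimal sphere packing density in $\mathbb R^d$.

**Proposition 1.** Let $M$ be a flat torus and $p=\infty$. Suppose $u\in W^{k,\infty}(1)$ is a sum of smooth functions supported in $n$ disjoint balls of a common radius. Then, for large $n$,

$$
\|u\|_\infty\le(1+o(1))\,\Theta_d^{k/d}\,\Lambda\,n^{-k/d}.
$$

*Proof.* For large $n$ the balls lift to a periodic packing, so their radius $r$ satisfies $n\omega_dr^d\le\Theta_dV$. Since $|G|$ is radially decreasing, its integral over any ball of radius $r$ is at most $r^k/k$. Lemma 2 therefore bounds each summand by $\|L\|r^k/k$. Now apply (3). ∎

The zero function approximates all these test functions to this accuracy, so they cannot certify a larger width. Kabatiansky and Levenshtein (1978) proved $\Theta_d\le2^{-(0.599-o(1))d}$; see Zubrilina (2026) for recent improvements. For even $k$, disjoint equal balls thus underestimate the complexity by a factor of at least $2^{(0.599-o(1))d}$. Theorem 1 also beats them for odd $k\ge3$, since then $2^{-0.599k}<1/2$.

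The case $k=1$, $p=\infty$ suggests why odd smoothness is harder. There, the points in Lemma 1 must be $2\varepsilon$ apart. Replacing $\theta=1/2$ by a larger constant through that lemma would produce sphere packings exponentially denser than $2^{-d}$.

## 4 Conclusion

For even smoothness, we have identified the best high-dimensional constant in the lower bound for uniform approximation of Sobolev balls on manifolds. Overlapping balls give the lower bound, and finite classes attain it. Curvature and injectivity radius affect only how large $n$ must be. We have not closed the factor of two for odd smoothness. We also do not determine the constants for approximation in $L^q$ with $q<\infty$, or their exact values in a fixed dimension.

## Appendix A. Packing and Covering Lemmas

**Lemma 3.** Every compact $Q\subset\mathbb R^d$ of volume at least $22\omega_dN$ contains an admissible set of $N$ points.

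*Proof.* Draw $2N$ independent uniform points from $Q$, and condition on one of them, $a$. The expected number of other points in a given ball of radius $1+1/d$ is at most $2e/22<1/4$. By a union bound, that ball contains at least $j$ of them with probability at most $4^{-j}$.

Call $a$ *bad* if another point lies within distance one of it, or if some closed unit ball contains $a$ and at least $d^2$ other points. The first event has probability at most $1/4$.

For the second event, take a $(1/d)$-net of the unit ball around $a$ with at most $(3d)^d$ points. Every unit ball containing $a$ lies in a ball of radius $1+1/d$ centred on this net. The second event thus has probability at most $(3d)^d4^{-d^2}\le1/4$.

Some outcome therefore has at least $N$ points that are not bad. Any $N$ of them form an admissible set. ∎

The next estimate is known. We include a proof by the Gaussian shift argument (Ledoux and Talagrand, 1991). It uses Šidák's inequality (1967): under a centred Gaussian measure, an intersection of symmetric slabs has measure at least the product of their measures.

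**Lemma 4.** In a real Hilbert space, let $h_1,\dots,h_N$ have norms at most $a$, and let $W$ be a set of vectors of norm at most $a'$. For every real $\nu>0$, the set $W$ has a net of at most $2^\nu$ elements, in the seminorm $\max_i|\langle h_i,\cdot\rangle|$, of radius

$$
\varepsilon=4aa'\sqrt{\frac{\log(2+8N/\nu)}{\nu}}.
$$

*Proof.* Normalize $a=a'=1$ and project onto the span of the $h_i$. Let $\mu$ be the centred Gaussian measure with covariance $(2/\nu)\mathrm{Id}$, and let

$$
E=\{y:\max_i|\langle h_i,y\rangle|\le\varepsilon/2\}.
$$

The complement of each slab has measure at most $e^{-\nu\varepsilon^2/16}=(2+8N/\nu)^{-1}$. Šidák's inequality, together with $1-y\ge e^{-2y}$ on $[0,1/2]$, gives $\mu(E)\ge e^{-\nu/4}$.

By symmetry of $E$ and Jensen's inequality,

$$
\mu(w+E)\ge e^{-\nu|w|^2/4}\mu(E)\ge e^{-\nu/2}\qquad(w\in W).
$$

Points more than $\varepsilon$ apart in the seminorm give disjoint translates of $E$. A maximal such set thus has at most $e^{\nu/2}\le2^\nu$ elements, and it is the required net. ∎

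## Appendix B. Smoothing Claim

*Proof of Claim 1.* Fix $x_0$ with $S_B(x_0)\le s_0$. Some summand is nonzero there, so $t<1$. Let $B_0$ consist of the points of $B$ within distance one of $x_0$. Then $|B_0|\le d^2$, and only these points contribute to $S_B$ near $x_0$. Put

$$
Z=\sum_{a\in B_0}e^{-\beta s_a},\qquad S=-\beta^{-1}\log Z.
$$

We first remove the cutoff. Near $x_0$,

$$
S_B-S=-\beta^{-1}\log(1-Y),\qquad
Y=\frac1Z\sum_{a\in B_0}(1-\chi(s_a))\,e^{-\beta s_a}.
$$

A summand in the last sum vanishes near $x_0$ unless $s_a(x_0)\ge s_1$. At $x_0$, that sum and its derivatives through order $k$ therefore have norm at most $d^{O(1)}e^{-\beta s_1}$.

Also $Z(x_0)\ge e^{-\beta s_0}$ and $|\partial^jZ(x_0)|\le d^{O(1)}Z(x_0)$ for $j\le k$. Hence $Y$ and its derivatives through order $k$ have norm at most

$$
d^{O(1)}e^{-(s_1-s_0)\log^2d}=o(1).
$$

The same follows for $S_B-S$. It remains to prove the claimed estimates for $S$.

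Comparing $Z$ with its largest term gives

$$
t^2/2-2\beta^{-1}\log d\le S(x_0)\le t^2/2.
$$

Let $X$ be the random vector equal to $x_0-a$ with probability $q_a=e^{-\beta s_a(x_0)}/Z(x_0)$. Then $|X|\le1$, and

$$
S(x_0+y)=S(x_0)+\tfrac12|y|^2-\beta^{-1}\log\mathbb E\,e^{-\beta\,y\cdot X}.
$$

The $j$th derivative of the last term at $y=0$ is $\pm\beta^{j-1}$ times the $j$th cumulant tensor of $X$. That tensor is a linear combination, with coefficients depending only on $j$, of tensor products of moments of $X$. Every moment has Hilbert–Schmidt norm at most one. This proves the estimates for derivatives of order at least two.

Finally, $\partial S(x_0)=\mathbb EX$, and

$$
\tfrac12\mathbb E|X|^2
=S(x_0)+\beta^{-1}\sum_aq_a\log(1/q_a)
\le t^2/2+2\beta^{-1}\log d.
$$

Therefore $|\partial S(x_0)|\le t+o(1)$. ∎

## Appendix C. Proof of Theorem 2

The main part of the proof is a Euclidean estimate for the kernel of Lemma 2.

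**Proposition 2.** Let $\Omega\subset\mathbb R^d$ be compact with positive volume, and let

$$
F=\{(G*w)|_\Omega:\ \operatorname{supp}w\subset\Omega,\ \|w\|_p\le1\}.
$$

For sufficiently large $n$,

$$
e_n(F)\le(1+o(1))\frac{|\Omega|^{k/d-1/p}}{k-\tau}\,(\omega_dn)^{-k/d},
$$

where the $o(1)$ term does not depend on $\Omega$.

*Proof.* By scaling, assume $|\Omega|=1$. Let $r>0$ be small, and put $n_0=(\omega_dr^d)^{-1}$.

**Step 1. Splitting the kernel.** Set $b=1+1/d$. For $j\in\mathbb Z$, define

$$
t_j=rb^{-j},\qquad
G_j=G\,\mathbf 1_{\{t_{j+1}<|z|\le t_j\}},\qquad
a_j=t_j^k\,(n_0b^{jd})^{1/2}.
$$

Then $\|G_j\|_1\le t_j^k/d$ and $\|G_j\|_\infty\le t_j^kn_0b^{jd}$.

The total variation of $G_j$ in any unit direction is at most $4t_j^{k-1}$. Indeed, each boundary sphere contributes at most $t_j^{k-1}$. In the interior, the directional derivative is bounded by $d|G(z)|/|z|$, which contributes at most $2t_j^{k-1}$.

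Applying $\|h\|_2^2\le\|h\|_1\|h\|_\infty$ to $G_j$ and to its differences gives

$$
\|G_j\|_2\le a_j,\qquad
\|G_j(\cdot+y)-G_j\|_2\le3a_j\,(|y|/t_j)^{1/2}. \tag{8}
$$

**Step 2. Discarding small values at fine scales.** Put $w_j=w$ for $j<0$, and

$$
w_j=w\,\mathbf 1_{\{|w|>b^{j\tau}\}}\qquad(j\ge0).
$$

The discarded part satisfies

$$
\sum_{j\ge0}\|G_j*(w-w_j)\|_\infty
\le\sum_{j\ge0}b^{j\tau}\|G_j\|_1
\le\int_0^rt^{k-1}(r/t)^\tau\,dt
=\frac{r^k}{k-\tau}. \tag{9}
$$

This is the main error term. It remains to approximate $\sum_jf_j$, where $f_j=G_j*w_j$.

Since $p\ge2$, we have $\|w_j\|_2\le1$ for $j<0$. For $j\ge0$ and finite $p$,

$$
\|w_j\|_2^2\le b^{j\tau(2-p)}=b^{j(2\tau-d)}.
$$

For $j\ge0$ and $p=\infty$, we have $w_j=0$. Using $k-\tau\ge\gamma$ and $d/2-k\ge\gamma$, we obtain

$$
a_j\|w_j\|_2\le r^k\sqrt{n_0}\,b^{-\gamma|j|}\qquad(j\in\mathbb Z). \tag{10}
$$

**Step 3. Passing to finite grids.** Let $h_j$ be the largest integer power of two not exceeding $t_j/\sqrt d$. For $i\ge0$, let $\pi_{j,i}(x)$ be the lower corner of the half-open dyadic cube of side $2^{-i}h_j$ containing $x$. Each $f_j$ is continuous, so $f_j=\sum_{i\ge0}f_{j,i}$, where

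$$
f_{j,0}=f_j\circ\pi_{j,0},\qquad
f_{j,i}=f_j\circ\pi_{j,i}-f_j\circ\pi_{j,i-1}\quad(i\ge1).
$$

The function $f_{j,i}$ is constant on dyadic cubes of side $2^{-i}h_j$. Let $N_{j,i}$ count those that meet $\Omega$. For small $r$, compactness gives $N_{0,0}\le2h_0^{-d}\le e^{O(d)}n_0$. Coarser grids have no more cubes meeting $\Omega$, and $h_j\ge b^{-|j|}h_0/2$. Thus

$$
N_{j,i}\le e^{O(d)}\,n_0\,2^{id}e^{|j|}. \tag{11}
$$

Put $\alpha_{j,i}=b^{-\gamma|j|}2^{-i/2}$. Each value of $f_{j,i}$ is the inner product of $w_j$ with a vector in $L^2$ that does not depend on $w$. Since $|\pi_{j,i}(x)-\pi_{j,i-1}(x)|\le2^{-i}t_j$, equation (8) bounds the norm of that vector by $3a_j2^{-i/2}$. By (10), Lemma 4 applies with

$$
aa'=3r^k\sqrt{n_0}\,\alpha_{j,i}.
$$

**Step 4. Allocating bits.** Take $\nu_{j,i}=d^5n_0\alpha_{j,i}$. By Lemma 4 and (11), all possible functions $f_{j,i}$ can be approximated on $\Omega$ by a set of at most $2^{\nu_{j,i}}$ functions, with uniform error

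$$
O\!\left(r^kd^{-5/2}\,\alpha_{j,i}^{1/2}\sqrt{d(1+i)+|j|}\right).
$$

Summation over $j\in\mathbb Z$ and $i\ge0$ gives

$$
\sum_{j,i}\alpha_{j,i}=O(d),\qquad
\sum_{j,i}\alpha_{j,i}^{1/2}\sqrt{d(1+i)+|j|}=O(d^{3/2}).
$$

Choose one approximant for each pair $(j,i)$ and add them. The series converges uniformly, because both the errors and the norms $\|f_{j,i}\|_\infty$ are summable. There are at most $2^{Cd^6n_0}$ possible sums, where $C=C(\gamma)$, and the total error is $O(r^k/d)$.

Now choose $r$ so that $Cd^6n_0=n$. Adding (9) gives

$$
e_n(F)\le\left(\frac1{k-\tau}+O(1/d)\right)
\left(\frac{Cd^6}{\omega_dn}\right)^{k/d},
$$

which proves the proposition. ∎

*Proof of Theorem 2.* Since $M$ has covering dimension $d$, it has a finite cover by good charts in which each point lies in at most $d+1$ domains. Choose smooth cutoffs $0\le\chi_i\le1$, compactly supported in these domains, such that the sets $\{\chi_i=1\}$ cover $M$.

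It suffices to treat smooth $u\in W^{k,p}(1)$. Let $v\in C_c^\infty(\mathbb R^d)$ be the sum of the coordinate expressions of the functions $\chi_iu$, placed on the disjoint chart images. All these functions $v$ are supported in one compact set $\Omega$ with $|\Omega|\le e(d+1)V$.

By (1), we can write $\partial^kv=T+R$. Here $T$ consists of the coordinate expressions of $\chi_i\nabla^ku$, so

$$
\|T\|_p\le(1+1/d)^k\,\bigl(e(d+1)\bigr)^{1/p}=1+o(1).
$$

The remainder $R$ involves only derivatives of $u$ of order less than $k$. It therefore ranges over a bounded subset of $W^{1,p}(\mathbb R^d)$ with support in $\Omega$. This set is precompact in $L^p$, by Rellich's theorem or, for $p=\infty$, the Arzelà–Ascoli theorem. Cover it by finitely many balls of radius $1/d$.

It follows that $L(\partial^kv)$ lies in one of $N'$ fixed balls of radius $(1+o(1))\|L\|$ in $L^p(\Omega)$, where $N'$ does not depend on $n$. Apply Proposition 2 to each ball with $\lfloor n/2\rfloor$ bits. For large $n$, we have $N'2^{\lfloor n/2\rfloor}\le2^n$. By Lemma 2, at most $2^n$ functions then approximate every $v$ on $\Omega$ with error

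$$
(1+o(1))\frac{V^{-1/p}}{(k-\tau)(2\ell-2)!!\,J}
\left(\frac V{\omega_dn}\right)^{k/d}.
$$

Transfer each approximant to $M$ by using, at a point $x$, the first chart with $\chi_i(x)=1$. This approximates $u$ with no larger error. By (3), that error is $(1+o(1))\Lambda n^{-k/d}$, and taking $d$ large completes the proof. ∎
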